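# Two Commodity Capacitated Network Design: A Short Proof, a Counterexample and a Hardness Result

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of buying capacity in batches of $C$ units on an undirected graph so as to route two demands $d_k=\mu_kC+r_k$, $0<r_k\le C$, at least cost. Sastry (1999) stated that an independent, shared or star solution is always optimal. This statement is false in general, and we determine the demands for which it holds. Call an instance *exceptional* if $r_1+r_2\le C$, both demands exceed $C$, and the four terminals are distinct. For all other instances we give a short proof that uses only single commodity flow theory. For every exceptional choice of demands, one graph with eight nodes is a counterexample. The exceptional instances form a strongly NP-hard class. We also give a short proof that Sastry's linear program has an integer optimum, provided the $k$th star is excluded when $d_k\le C$. With this proviso, the program is exact on instances that are not exceptional.

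*Key words and phrases:* network loading, two commodity flow, augmenting path, NP-hardness

## 1 Introduction

This paper re-examines the characterization of optimal two commodity networks given by Sastry [8]. The uncapacitated problem is treated in Sastry [9], and for more commodities in Ng et al. [6]. Hu [4] determined when given capacities can carry two commodities, and other proofs of his theorem are due to Sakarovitch [7] and Seymour [10]. Chopra et al. [2] showed that buying capacity in batches is NP-hard for one commodity if there are flow costs. Here there are no flow costs.

We are given an undirected graph $G=(N,A)$ with $n$ nodes, a batch size $C$, and a cost $w_{ij}\ge0$ per batch on each arc. For $k=1,2$, a demand of $d_k>0$ units must be sent from $s_k$ to $t_k\ne s_k$.

**Problem CTC**

$$\text{Min}\ \sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\begin{aligned}
&x^k\ge0\text{ is a flow of value } d_k \text{ from } s_k \text{ to } t_k &&(k=1,2),\\
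&x^1_{ij}+x^1_{ji}+x^2_{ij}+x^2_{ji}\le Cy_{ij},\quad y_{ij}\text{ integer} &&((i,j)\in A).
\end{aligned}$$

We assume that $G$ is connected, since commodities in different components do not interact. Write $d_k=\mu_kC+r_k$, with $\mu_k$ an integer and $0<r_k\le C$. The main theorem of [8], its Theorem 2, asserts that some optimal solution is

- (i) independent, if $r_1+r_2>C$;
- (ii) independent, shared, a first star or a second star, if $r_1+r_2\le C$ and $d_1,d_2>C$;
- (iii) independent, shared or a $k$th star, if $r_1+r_2\le C$ and only $d_k$ exceeds $C$;
- (iv) independent or shared, if $d_1+d_2\le C$.

The argument in [8], which is the only one we know, eliminates several kinds of cycles and then analyses cases of half-integer two commodity flows.

**The theorem cannot be proved at full strength, because part (ii) is false.** Call an instance *exceptional* if it satisfies the hypothesis of (ii) and its four terminals are distinct. In Section 2 we prove the theorem for all other instances. The main step is a single augmenting path, and no result of [8] is used. We then refute (ii) for every choice of $C,d_1,d_2$ that it covers. Sections 3 and 4 recover the algorithm and the exact formulation of [8] for instances that are not exceptional, with one small correction. Section 5 shows that the exceptional instances are NP-hard, and Section 6 concludes.

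## 2 Characterizing Optimal Solutions

We begin with the three types of solutions. Let $a(i,j)$ be the shortest distance between $i$ and $j$ under the costs $w$, and let
$$a_k=a(s_k,t_k),\qquad D=\mu_1a_1+\mu_2a_2 .$$
Each solution buys one batch along each path in a list of shortest paths. An arc on several of these paths receives several batches.

The *independent* solution buys $\mu_k+1$ paths from $s_k$ to $t_k$ for each $k$. It costs $D+a_1+a_2$.

A *shared* solution requires $r_1+r_2\le C$. It buys $\mu_k$ paths from $s_k$ to $t_k$ for each $k$, and the two remainders travel together between two nodes $i$ and $j$. It costs $D$ plus one of
$$\begin{aligned}
&a(s_1,i)+a(i,j)+a(j,t_1)+a(s_2,i)+a(j,t_2)&&(\textit{forward}),\\
&a(s_1,i)+a(i,j)+a(j,t_1)+a(s_2,j)+a(i,t_2)&&(\textit{reverse}).
\end{aligned}\tag{1}$$
Let $S$ be the least value of these expressions over all $i,j$.

A *$k$th star* requires $r_1+r_2\le C$ and $\mu_k\ge1$. Let $l$ be the other commodity. The solution buys $\mu_k-1$ paths from $s_k$ to $t_k$ and $\mu_l$ paths from $s_l$ to $t_l$. It also joins a centre $i$ to $s_k,t_k,s_l$, and a centre $j$ to $s_k,t_k,t_l$. It costs
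$$D-a_k+T_k(i,s_l)+T_k(j,t_l),\quad\text{where } T_k(i,v)=a(s_k,i)+a(t_k,i)+a(i,v).$$
The last $C+r_k$ units of commodity $k$ go half through $i$ and half through $j$. The last $r_l$ units of commodity $l$ pass from $i$ to $j$, half through $s_k$ and half through $t_k$. The common paths then carry $(C+r_1+r_2)/2\le C$ units. Let $S_k$ be the least value of $T_k(i,s_l)+T_k(j,t_l)$.

We call these solutions *standard*. Each solution of the types described in [8] has one of these forms, with paths that need not be shortest, and so costs at least as much as a standard solution. Remark 1 gives the converse translation.

We treat flows as signed, so that opposite flows on an arc cancel. The cost of a flow $x$ is $\sum_e w_e|x_e|$, its vector of net outflows is $\partial x$, and $[v]$ is the unit vector of node $v$. We use three textbook facts (Ford and Fulkerson [3]).

- **(F1)** Let $b$ be an integer node vector with sum zero in a graph with unit capacities. If at least $|b(X)|$ arcs leave each node set $X$, there is an integer flow with $\partial x=b$ and $|x|\le1$.
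- **(F2)** A flow with $\partial x=\alpha-\beta$, where $\alpha,\beta\ge0$, decomposes into cycles and paths. The paths carry amounts $\lambda_{ij}\ge0$ from $i$ to $j$ (possibly $i=j$), where $\lambda$ has row sums $\alpha$ and column sums $\beta$. Hence $x$ costs at least $\sum\lambda_{ij}a(i,j)$. If $x,\alpha,\beta$ are integer, the decomposition can be taken integer.
- **(F3)** An $s$–$t$ flow whose value is less than the minimum cut has an augmenting path.

Given a feasible $y$, let $H$ be the graph with $y_e$ parallel copies of each arc $e$, each of capacity one. The total cost $w(H)$ of its arcs is the cost of $y$. Let $\xi=1$ if $r_1+r_2>C$, and $\xi=0$ otherwise. Dividing the demand across a cut by $C$ and rounding up, we see that the number $c(X)$ of arcs of $H$ leaving $X$ satisfies
$$c(X)\ge\begin{cases}\mu_k+1&\text{if $X$ separates $s_k$ from $t_k$,}\\ \mu_1+\mu_2+1+\xi&\text{if $X$ separates both pairs.}\end{cases}\tag{2}$$

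**Lemma 1** *Suppose $r_1+r_2\le C$, and $H$ contains $\mu_1+1$ paths from $s_1$ to $t_1$ and $\mu_2$ paths from $s_2$ to $t_2$, all arc disjoint. Then some standard solution costs at most $w(H)$.*

**Proof**

Colour the paths of commodity 1 red. The other paths form an $s_2$–$t_2$ flow of value $\mu_2$. By (2) and (F3), this flow has a simple augmenting path $Q$ in $H$, which may use red arcs. If $Q$ has no red node, augment along it. The arcs that are not red then carry $\mu_2+1$ units from $s_2$ to $t_2$, so $w(H)\ge D+a_1+a_2$.

Otherwise let $i$ and $j$ be the first and last red nodes of $Q$. Augment only along the part of $Q$ before $i$ and the part after $j$. This gives an integer flow $x$ that uses no red arc, with $|x|\le1$ and
$$\partial x=\big((\mu_2+1)[s_2]+[j]\big)-\big((\mu_2+1)[t_2]+[i]\big).$$
Apply (F2). If the unit from $j$ goes to $i$, then $x$ costs at least $(\mu_2+1)a_2$, and again $w(H)\ge D+a_1+a_2$. If it goes to $t_2$, then $x$ costs at least
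$$\mu_2a_2+a(s_2,i)+a(j,t_2).$$
Now add the cost of the red paths. If one of them contains both $i$ and $j$, the sum is at least the cost of a shared solution, forward or reverse according to the order of $i$ and $j$ on that path. If not, then $i$ and $j$ lie on two different red paths. In that case $\mu_1\ge1$, and the sum is at least the cost of the first star with centres $i$ and $j$. □

**Theorem 1** *Every instance of* **CTC** *that is not exceptional has a standard optimal solution. Thus (i), (iii) and (iv) hold, and (ii) holds whenever the two commodities have a common terminal.*

**Proof**

Let $y$ be feasible, and put $b_k=[s_k]-[t_k]$. We find a standard solution of cost at most $w(H)$.

*Case 1: $r_1+r_2>C$.* We use the classical sum and difference device for two commodity flows (see [7]). By (2) and (F1), $H$ has flows $x^+,x^-$ with $|x^\pm|\le1$ and
$$\partial x^\pm=(\mu_1+1)b_1\pm(\mu_2+1)b_2 .$$
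Put $x^1=(x^++x^-)/2$ and $x^2=(x^+-x^-)/2$. Then $\partial x^k=(\mu_k+1)b_k$, and on every arc
$$|x^1|+|x^2|=\max(|x^+|,|x^-|)\le1 .$$
By (F2), $w(H)\ge D+a_1+a_2$.

*Case 2: $r_1+r_2\le C$.* We may interchange the commodities and reverse either of them. Since the instance is not exceptional, we may therefore assume that $\mu_2=0$ or $s_1=s_2$. By (2) and (F1), $H$ has an integer flow with $|x|\le1$ and $\partial x=(\mu_1+1)b_1+\mu_2b_2$. Its only source is $s_1$, so (F2) gives the paths required by Lemma 1. □

**Remark 1** In [8] a star is drawn with four junction nodes on a cycle. An optimal star can be given this form, unless an independent or shared solution is also optimal. It suffices to check this for positive costs, since there are finitely many such designs and optimality is preserved in the limit.

Take an optimal first star. Choose its two paths from $s_1$ in one shortest path tree, so that they part at a node $k_1$. Choose its two paths from $t_1$ likewise, parting at $l_1$. If the paths $s_1$–$i$ and $t_1$–$i$ met at a node $v\ne i$, moving the centre to $v$ would save cost. If the paths $s_1$–$i$ and $t_1$–$j$ met at $v$, the four paths could be regrouped as $s_1$–$v$–$t_1$ and $s_1$–$j$–$v$–$i$–$t_1$, and a shared solution would be optimal. The same holds with $i$ and $j$ interchanged.

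Hence $k_1,i,l_1,j$ are distinct nodes of a simple cycle, and commodity 2 can turn at $k_1$ and $l_1$. The terminals are also distinct, since a common terminal would be the unique best choice for one centre and would equal $k_1$ or $l_1$. Finally, a shared solution with $i=j$ costs no less than the independent solution.

**Example 1** *Part (ii) fails for all $C,d_1,d_2$ with $r_1+r_2\le C$ and $d_1,d_2>C$.*

Take the cycle
$$s_1-1-s_2-2-t_1-3-t_2-4-s_1$$
with the two chords $(1,3)$ and $(2,4)$. Give all ten arcs cost 1. Then $a_1=a_2=3$.

No two terminals are adjacent, and each other node is adjacent to exactly two terminals. A connected subgraph containing three or four terminals therefore contains at least two other nodes, and so has at least four or five arcs respectively. Hence $S_k\ge8$ and $S\ge5$. The independent solution costs $D+6$, and every shared or star solution costs at least $D+5$.

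Now buy one batch on each of the ten arcs. Send $r_k/2$ units of commodity $k$ along each half of the cycle between $s_k$ and $t_k$. Send a further $C/2$ units along each of the four routes
$$s_1-1-3-t_1,\qquad s_1-4-2-t_1,\qquad s_2-1-3-t_2,\qquad s_2-2-4-t_2 .$$
Each chord lies on two of these routes and carries $C$ units. Each cycle arc lies on one of them and carries $(C+r_1+r_2)/2\le C$ units. We have thus routed $C+r_k$ units of each commodity at cost 10. Sending the other $(\mu_k-1)C$ units on shortest paths gives a feasible solution of cost
$$10+3(\mu_1-1)+3(\mu_2-1)=D+4 .$$
For instance, if $C=2$ and $d_1=d_2=3$, this solution costs 10, while every solution allowed by (ii) costs at least 11.

The example falls under Case 2 of the proof in [8]. There a batch is removed from the arcs common to two half paths, which here are two halves of the cycle. But those arcs also carry flow on the four routes above, so the batch is still needed.

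## 3 Algorithm

Let $\nu^*$ be the least cost of a standard solution. If $r_1+r_2>C$, then $\nu^*=D+a_1+a_2$. Otherwise
$$\nu^*=D+\min\big(\{a_1+a_2,\ S\}\cup\{S_k-a_k:\mu_k\ge1\}\big).$$
This is the formula of [8], except that we omit the $k$th star when $\mu_k=0$. It is evaluated as in [8].

**Corollary 1** *Instances of* **CTC** *that are not exceptional can be solved in $O(n^2)$ time.*

**Proof**

Compute the distances from the four terminals. For node weights $h\ge0$, one run of Dijkstra's algorithm from an added node gives $\min_i\{h(i)+a(i,j)\}$ for all $j$. The choices $h=a(s_1,\cdot)+a(s_2,\cdot)$ and $h=a(s_1,\cdot)+a(t_2,\cdot)$ yield $S$. The choice $h=a(s_k,\cdot)+a(t_k,\cdot)$ yields $S_k$. This finds a standard solution of cost $\nu^*$, which is optimal by Theorem 1. □

## 4 The Linear Programming Formulation

We restate the program **CTC(R)** of [8] in our notation, correcting evident misprints. All variables are nonnegative. The $z$ are scalars, the $u$ and $v$ are node vectors, and the $e,f,g,h$ are directed flows. The objective is to minimise the total cost of all the flows. The main constraints are
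$$z_0+z_s+z_1+z_2+\xi=1,\qquad \partial f^k=(\mu_k+\xi+z_0-z_k)([s_k]-[t_k])\quad(k=1,2).$$
For each $k$, with $l$ the other commodity, the star constraints are
$$\partial e^k(k)=2z_k[s_k]-u^k,\qquad \partial g^k(k)=2z_k[t_k]-u^k,\qquad \partial f^l(k)=u^k-z_k([s_l]+[t_l]).$$
With $+$ for forward and $-$ for reverse, the shared constraints are
$$\begin{aligned}
\partial e^1&=z_s[s_1]-u^+-u^-, & \partial g^1&=v^++v^--z_s[t_1],\\
\partial e^2&=z_s[s_2]-u^+-v^-, & \partial g^2&=v^++u^--z_s[t_2],\\
\partial h^+&=u^+-v^+, & \partial h^-&=u^--v^-.
\end{aligned}$$
Theorem 3 of [8] states that this program always has an integer optimum. That statement needs a proviso, which has no effect when $r_1+r_2>C$ or $d_1,d_2>C$.

**Theorem 2** *Fix $z_k=0$ whenever $\mu_k=0$. Then* **CTC(R)** *has an integer optimal solution, of value $\nu^*$. If the instance is not exceptional, this is the optimal value of* **CTC**.

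**Proof**

Consider any feasible point, and decompose $f^l(k)$ by (F2). The flows $e^k(k)$ and $g^k(k)$ together cost at least $\sum_iu^k_i\,(a(s_k,i)+a(t_k,i))$. Each unit of $f^l(k)$ that goes from $i$ to a terminal $t$ therefore accounts for a cost of at least $T_k(i,t)$. Since $z_k$ units go to each of $s_l$ and $t_l$, these three flows cost at least $z_kS_k$.

Next decompose $h^+$ and $h^-$. Together they carry $z_s$ units, because the entries of $\partial e^1$ sum to zero. The flows $e^1,e^2,g^1,g^2$ pay for joining the ends of each unit to the four terminals. Each unit thus accounts for one of the expressions (1), and these six flows cost at least $z_sS$.

Finally, $f^k$ costs at least $(\mu_k+\xi+z_0-z_k)a_k$. The objective is therefore at least
$$D+(\xi+z_0)(a_1+a_2)+z_sS+\sum_{k=1}^2z_k(S_k-a_k).$$
This is a convex combination of costs of standard solutions, and so is at least $\nu^*$.

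Conversely, take a cheapest standard solution. Set its $z$ variable to 1 if $\xi=0$, place the node vectors at its nodes $i$ and $j$, and send all flows on shortest paths. This gives an integer point of cost $\nu^*$. The last assertion follows from Theorem 1. □

**Example 2** *The proviso is needed.* Take the cycle $s_1-s_2-t_1-t_2-s_1$ with the chord $(s_2,t_2)$ and unit costs. Let $C=2$ and $d_1=d_2=1$. Then $a_1=2$, $a_2=1$, $S=3$ and $S_1=S_2=4$, so every integer point costs at least 3. But $z_0=z_1=1/2$ allows $f^1=0$, and gives a point of cost $(a_2+S_1)/2=5/2$.

## 5 The Exceptional Instances

One might hope to repair (ii) by adding the network of Example 1, and a few others, to the list of solutions. The next result shows that no list that can be searched in polynomial time will do, unless P = NP. The reduction adapts the idea behind the hardness of finding a path with fewest colours (see Broersma et al. [1]). Such a path takes the place of one chord in Example 1.

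**Theorem 3** *Problem* **CTC** *is strongly NP-hard, even for exceptional instances with $C=4$ and $r_1=r_2=2$.*

**Proof**

We reduce from Vertex Cover, which is NP-complete (Karp [5]). We are given a graph with vertex set $V$, edges $E_1,\dots,E_p$ and no isolated vertices, and an integer $1\le q\le|V|$. The question is whether some set of at most $q$ vertices meets every edge.

*Construction.* Let $C=4$, $d_1=4p+2$ and $d_2=4q+6$. Give the nodes the following positions in the plane. Distinct nodes may have the same position.

- The terminals are the corners $s_1=(0,-2p-2)$, $s_2=(0,1)$, $t_1=(2p,1)$ and $t_2=(2p,-2p-2)$ of a rectangle.
- There are two nodes $o=(1,-2p-2)$ and $o'=(1,1)$.
- For $1\le j\le p$ there are nodes $b_j=(2j-2,-2j)$ and $c_j=(2j,1-2j)$. We also write $c_0=s_2$ and $b_{p+1}=t_2$.
- For each $j$ and each $v\in E_j$ there are nodes $v_j=(2j-1,-2j)$ and $v_j'=(2j-1,1-2j)$.

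The arcs are:

- the five arcs $s_1o,\ ot_2,\ s_2o',\ o't_1,\ oo'$;
- the arcs $s_1b_j$ and $c_jt_1$, for $1\le j\le p$;
- the *links* $c_jb_{j+1}$, for $0\le j\le p$;
- the path $b_j-v_j-v'_j-c_j$, called a *crossing*, for each $j$ and each $v\in E_j$;
- for each $v\in V$, the arcs that complete a path $P_v$ which starts at $s_2$, traverses $v'_j-v_j$ for each $j$ with $v\in E_j$ in increasing order, and ends at $t_2$.

The arcs in the last item fall strictly from left to right. The arcs $s_1b_j$ with $j>1$ and $c_jt_1$ with $j<p$ rise strictly from left to right. We call all of these *oblique*. Every other arc is horizontal or vertical.

Let $L_e>0$ be the rectilinear length of arc $e$. Let $\tau$ be the indicator vector of the arcs that meet a terminal, and $\sigma$ that of the links. Set
$$w=(p+2)(L+\tau)+\sigma,\qquad K=(4p+3)(p+q+2)+2(p+q+3).$$
We show that a cover exists if and only if some solution costs at most $(p+2)K+p+1$.

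*Two bounds.* Each source is at rectilinear distance $4p+3$ from its sink. Every feasible solution therefore satisfies
$$L\cdot y\ge(4p+3)(d_1+d_2)/4=(4p+3)(p+q+2).\tag{3}$$
Equality holds exactly when all purchased capacity is used, commodity 1 never moves left or down, and commodity 2 never moves left or up.

Each of $s_1,t_1$ must meet at least $p+1$ batches, and each of $s_2,t_2$ at least $q+2$. No arc joins two terminals, so
$$\tau\cdot y\ge2(p+q+3).\tag{4}$$

*From a cover to a solution.* Enlarge the cover to a set $U$ of exactly $q$ vertices. For each $j$, choose the crossing $R_j$ of some $v\in U\cap E_j$. Send the following flows.

| Commodity | Units on each route | Routes |
|---|---|---|
| 1 | 1 | $s_1b_1s_2o't_1$ and $s_1ot_2c_pt_1$ |
| 1 | 2 | $s_1oo't_1$; $\ s_1R_jt_1$ for $1\le j\le p$; $\ s_1b_{j+1}c_jt_1$ for $1\le j<p$ |
| 2 | 1 | $s_2b_1s_1ot_2$ and $s_2o't_1c_pt_2$ |
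| 2 | 2 | $s_2o'ot_2$ and $s_2R_1R_2\cdots R_pt_2$ |
| 2 | 4 | $P_v$ for $v\in U$ |

On the vertical arc of $R_j$, the two opposite flows of commodity 2 cancel to 2 units downwards. Every arc used then carries exactly 4 units, and we buy one batch on it. Both (3) and (4) hold with equality, and $\sigma\cdot y=p+1$. The cost is $(p+2)K+p+1$.

*From a solution to a cover.* Suppose a solution costs at most $(p+2)K+p+1$. Since $(L+\tau)\cdot y$ is an integer, both (3) and (4) hold with equality, and $\sigma\cdot y\le p+1$. In particular, a rising oblique arc carries only commodity 1, a falling one carries only commodity 2, and the amounts are multiples of 4.

At each terminal of commodity $k$ the capacity is $d_k+2$, and all of it is used. Since the terminal is a corner, commodity $k$ uses exactly $d_k$ of it. So exactly one unit of the other commodity passes through. Given the permitted directions, commodity 1 sends exactly one unit on each of $b_1\to s_2$ and $t_2\to c_p$. Likewise, commodity 2 sends exactly one unit on each of $b_1\to s_1$ and $t_1\to c_p$.

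For $1\le j<p$, consider the set of all nodes $b_i,c_i,v_i,v'_i$ with $1\le i\le j$. The only arcs leaving it that are not oblique are $s_1b_1$, $b_1s_2$ and the link $c_jb_{j+1}$. The first brings in $3 \pmod 4$ units of commodity 1, and the second takes out one unit. The link therefore carries $2\pmod4$ units of commodity 1.

Thus all $p+1$ links are used, and so each has exactly one batch. Commodity 2 then has 3 units on each of the two end links and 2 units on every other link. It follows that, for every $j$, exactly 2 units of commodity 2 leave $b_j$ along the crossings, and exactly 2 units enter $c_j$ along them.

Consider two successive oblique arcs of $P_v$, one entering $v'_j$ and the other leaving $v_j$. Their flows are multiples of 4. By conservation at $\{v_j,v'_j\}$ they differ by at most 2, so they are equal. Hence all oblique arcs of $P_v$ carry the same amount.

Let $U$ be the set of vertices $v$ for which this amount is positive. Node $s_2$ meets exactly $q+2$ batches, and the unit of commodity 1 passing through it uses both $b_1s_2$ and $s_2o'$. Hence $|U|\le q$. For each $j$, commodity 2 enters $c_j$ from some $v'_j$ with $v\in E_j$. It can reach $v'_j$ only along an oblique arc of $P_v$, so $v\in U$. Thus $U$ is a cover.

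All numbers in the construction are polynomially bounded, so the hardness is strong. □

The table collects the results.

| Instances | Is a standard solution always optimal? | Complexity |
|---|---|---|
| $r_1+r_2>C$ | Yes | $O(n^2)$ |
| $d_1\le C$ or $d_2\le C$ | Yes | $O(n^2)$ |
| A common terminal | Yes | $O(n^2)$ |
| All others (exceptional) | No, for any such demands | Strongly NP-hard when the demands are part of the input |

## 6 Conclusions

Outside the exceptional instances, Sastry's characterization follows from the cut bounds (2), flow decomposition and one augmenting path. Shared solutions and stars arise from the same step, according to whether that path enters and leaves the other commodity's network on one path or on two. The algorithm and the corrected linear program are exact on these instances. For exceptional instances the characterization is false, and there is no polynomial algorithm unless P = NP.
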